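# The Exact Price of Approximate Conditional Independence in Modality Selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

Modality selection asks for the $q$ input modalities that carry the most information about a label. He et al. (2024) assume that any two disjoint groups of modalities share at most $\epsilon$ nats given the label, and prove that greedy selection attains $(1-1/e)\,\mathrm{OPT}-q\epsilon$. We determine the best polynomial-time guarantee under this assumption, for binary labels and for any fixed number of classes. For every $\eta>0$, we give an algorithm with access to probabilistic inference that attains $\mathrm{OPT}-\epsilon-\eta$. The coefficient one is optimal: under the randomized Almost-Exponential Time Hypothesis, no polynomial-time algorithm attains $\mathrm{OPT}-c\epsilon$ with $c<1$. Our analysis simulates short summaries of the missed modalities from the selected ones, and charges whatever the summaries omit to a single partition of the modalities into two groups.

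**Keywords:** Multimodal Learning, Modality Selection, Mutual Information, Comparison of Experiments, Hardness of Approximation

## 1. Introduction

A multimodal learner combines sources such as images, text and sensor readings. Each source is costly to collect and to model, so one often keeps only a few. Choosing them is difficult because sources can repeat one another, and can also be informative only in combination.

He et al. (2024) limit the second effect by assuming that $I(S;T\mid Y)\le\epsilon$ for all disjoint sets $S,T$ of modalities, where $Y$ is the label. Their main result (Theorem 4.1 there) is that $p$ greedy steps produce a set $S_p$ with

$$I(S_p;Y)\ge(1-e^{-p/q})\,\mathrm{OPT}_q-q\epsilon,\qquad \mathrm{OPT}_q=\max_{|S|\le q}I(S;Y).\tag{1}$$

With $K$ classes we have $\mathrm{OPT}_q\le\log K$, so this bound is vacuous once $q\ge(\log K)/\epsilon$. We therefore ask: *exactly how much utility must an efficient algorithm lose because of $\epsilon$ nats of conditional dependence?*

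For fixed $K$, the answer is $\epsilon$. We give a polynomial-time algorithm with utility at least $\mathrm{OPT}_q-\epsilon-\eta$ (Theorem 4.1). We prove a matching conditional lower bound for every $K\ge2$ and every $\epsilon\in(0,\log K]$ (Theorem 5.1).

To obtain the coefficient one, the analysis can pay for the assumption only once. We show that after a group of modalities is reduced to a short summary, the omitted dependence is approximately *super-additive* across the other groups. This lets us bound the total loss by the chain-rule terms of one conditional mutual information. These terms can be estimated, and online linear optimization steers the selection toward the modalities for which they are large.

The result concerns finite-valued modalities and uses the inference model of Krause and Guestrin (2005), which gives more access than utility values alone. The exponent of the running time depends on $K$ and $\eta$. It is very large and comes partly from a compactness argument, so our contribution is theoretical.

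## 2. Preliminaries

We first fix the setting and then recall two known tools.

**Notation and problem setup.** Let $V=[n]$ index the modalities $X_1,\dots,X_n$, each with at most $d$ values, and let $Y\in[K]$. In information quantities, a set $S\subseteq V$ stands for $X_S=(X_i)_{i\in S}$. The utility is $f(S)=I(S;Y)$, and $S^*$ is an optimal set of size $q\le n$. Logarithms are natural and $\lambda=\log K$. Constants in $O(\cdot)$ depend only on $K$ unless indicated.

An *inference oracle* takes a positive-probability assignment to some of $X_1,\dots,X_n,Y$ and returns the conditional law of one further variable. Its answers are rational, and their length counts toward the input size. It allows us to sample from the joint law. It also allows us to estimate the conditional entropy of one variable to inverse-polynomial accuracy with high probability, by averaging the entropies of its answers (Krause and Guestrin, 2005, Lemma 10). In particular, we can estimate $f$.

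A *garbling* of $Z$ is the output of a Markov kernel applied to $Z$ with fresh randomness. The conditional total correlation is
$$\mathrm{TC}(S\mid Z)=\sum_{i\in S}H(X_i\mid Z)-H(S\mid Z).$$
It equals the expected KL divergence from the conditional law of $X_S$ to the product of its marginals. We write $\mathrm{Hel}^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$, and use $\mathrm{Hel}^2\le\mathrm{KL}$ and $\mathrm{Hel}^2\le2\,\mathrm{TV}$.

### 2.1 Comparison of Experiments

An *experiment* on a finite parameter set $\Theta$ is a family of laws $\mathcal E=(P_\theta)_{\theta\in\Theta}$. On finite sample spaces, its deficiency relative to $\mathcal E'=(P'_\theta)$ and its Hellinger transform are

$$\mathrm{def}(\mathcal E,\mathcal E')=\min_{\mathsf T}\max_\theta\mathrm{TV}(\mathsf TP_\theta,P'_\theta),\qquad \Psi_{\mathcal E}(\alpha)=\sum_x\prod_{\theta:\alpha_\theta>0}P_\theta(x)^{\alpha_\theta}.$$

Here $\mathsf T$ ranges over Markov kernels and $\alpha$ is a probability vector on $\Theta$. The transform lies in $[0,1]$ and is multiplicative over independent products. Le Cam's distance is the larger of the two deficiencies.

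**Theorem 2.1** (see Le Cam, 1986; Torgersen, 1991). *For finite $\Theta$, the experiments on $\Theta$, identified when their Le Cam distance is zero, form a compact metric space. Each map $\mathcal E\mapsto\Psi_{\mathcal E}(\alpha)$ is continuous on this space, and these maps together separate its points.*

### 2.2 Online Linear Optimization

**Theorem 2.2** (see Shalev-Shwartz, 2012, Chapter 2). *Let $\mathcal P\subseteq[0,1]^n$ be nonempty, closed and convex, and let $g>0$. Given vectors $\beta^1,\dots,\beta^T$, let $x^t$ be the Euclidean projection of $g^{-1}\sum_{s<t}\beta^s$ onto $\mathcal P$. Then every $z\in\mathcal P$ satisfies*
$$\sum_t\beta^t\cdot(z-x^t)\le \frac{gn}2+\frac1g\sum_t\|\beta^t\|_2^2 .$$

## 3. Theoretical Framework

This section develops three consequences of the dependence assumption. All proofs are in the appendix.

**Assumption 3.1** (He et al., 2024). *$I(S;T\mid Y)\le\epsilon$ for all disjoint $S,T\subseteq V$.*

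The assumption is in force throughout Sections 3 and 4. Our guarantee is trivial when $\epsilon>\lambda$, so we take $\epsilon\le\lambda$. For pairwise disjoint $S,T,W$, the chain rule gives

$$I(S;T\mid Y,W)\le\epsilon,\qquad I(S;Y,T)\le2\lambda.\tag{2}$$

**Pinning.** The modalities in a small random block are nearly independent once the label and several other blocks are known.

**Proposition 3.1.** *Let $T,W\subseteq V$ be disjoint. Place each element of $T$ independently and uniformly in one of $T_1,\dots,T_m$. For every integer $1\le w\le m/2$,*
$$\sum_{u=w}^{m-w}\mathbb E\,\mathrm{TC}(T_{u+1}\mid Y,W,T_{\le u})\le\epsilon/w .$$

**Super-additivity.** Mutual information is not super-additive, since two groups may say the same thing about a third. The next result shows that a summary of bounded size absorbs such repetition.

**Proposition 3.2.** *For all $t\in\mathbb N$ and $\zeta>0$ there is $\nu=\nu(K,t,\zeta)$ with the following property. Take at most $t$ disjoint, possibly empty, subsets of $V$, called atoms, and let $D$ be one of them. There are a function $L_D$ of $X_D$ with at most $\nu$ values, and a function $J_D$ on collections $W$ of the other atoms, such that:*

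1. *$0\le J_D(W')\le J_D(W)$ for $W'\subseteq W$.*
2. *$J_D(W_1)+J_D(W_2)\le J_D(W_1\cup W_2)+\zeta$ for disjoint $W_1,W_2$.*
3. *$J_D(W)-J_D(W')\le I(D;W\setminus W'\mid Y,W')+\zeta$ for $W'\subseteq W$.*
4. *$I(D;Y\mid L_D,\Gamma)\le J_D(W)+\zeta$ for every garbling $\Gamma$ of $X_W$.*

We use the same letter for a collection of atoms and its union. We call $L_D$ the *summary* of $D$ and $J_D$ its *residual dependence*. The algorithm never computes either.

**Reference samples.** A simulation that is accurate in a bounded number of sampled contexts is also accurate in a fresh one, provided its output has few values.

**Proposition 3.3.** *For all $\nu\in\mathbb N$ and $\zeta>0$ there is $M=M(K,\nu,\zeta)$ with the following property. Let $B,W\subseteq V$ be disjoint and put $\Xi=(Y,X_W)$. Let $Q_\xi$ be the product over $i\in B$ of the laws of $X_i$ given $\Xi=\xi$. Draw independent copies $\xi_1,\dots,\xi_M$ of $\Xi$. There is a function $\mathrm{err}\ge0$ of these copies, with $\mathbb E\,\mathrm{err}\le8\,\mathrm{TC}(B\mid\Xi)+\zeta$, such that*
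$$\mathbb E_\Xi\,\mathrm{TV}(\mathsf TQ_\Xi,\mathsf T'Q_\Xi)\le\max_a\mathrm{TV}(\mathsf TQ_{\xi_a},\mathsf T'Q_{\xi_a})+\mathrm{err}$$
*simultaneously for all kernels $\mathsf T,\mathsf T'$ into a set of size $\nu$.*

## 4. Modality Selection via Simulation and Charging

We now state our main result.

**Theorem 4.1.** *Fix $K\ge2$ and $\eta>0$. There is a randomized algorithm that uses an inference oracle, runs in time $(nd)^{O_{K,\eta}(1)}$ times a polynomial in the length of the oracle's answers, and returns a set $\hat S$ with $|\hat S|\le q$. Under Assumption 3.1, with probability at least $2/3$,*
$$I(\hat S;Y)\ge\mathrm{OPT}_q-\epsilon-\eta .$$
*The algorithm does not need to know $\epsilon$.*

Equivalently, the optimal cross-entropy loss from $\hat S$ exceeds that from $S^*$ by at most $\epsilon+\eta$. The success probability can be increased by repetition. The following corollary allows comparison with (1) at every $p$.

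**Corollary 4.1.** *Run with budget $p$, the algorithm attains $\min\{1,p/q\}\,\mathrm{OPT}_q-2\epsilon-\eta$ with probability at least $2/3$.*

### 4.1 Algorithm

**Parameters.** Take an integer $g\ge6$, large in terms of $K$ and $\eta$. Define, in order,

$$N=2g^3,\quad \delta=\frac1{2(2g)^g},\quad \gamma=\frac{\delta}{g^2N},\quad c_0=\frac{(Kg)^2}\gamma+Kg,$$
$$w=\Big\lceil\frac{g^2Nc_0}\delta\Big\rceil,\quad m=\frac w\delta,\quad \zeta=\frac1{g^2Nc_0m}.$$

Let $\nu=\nu(K,m(1+2g^2N),\zeta)$ and $M=M(K,\nu^{gN},\zeta)$. By Theorem 2.1 (see Proposition A.1), there are a finite set $\mathcal A$ of rational probability vectors and a constant $c_1$ such that experiments with $M2^{m-1}$ parameters satisfy

$$\mathrm{def}(\mathcal E,\mathcal E')\le\zeta+c_1\sum_{\alpha\in\mathcal A}|\Psi_{\mathcal E}(\alpha)-\Psi_{\mathcal E'}(\alpha)|.\tag{3}$$

Choose $\tau\le1/4$ with $1/\tau$ an integer and $6c_1|\mathcal A|\sqrt\tau\le\zeta$. Finally, let $q_0$ be sufficiently large. All these constants depend only on $K$ and $\eta$.

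**Rounding.** Fix a partition of $V$ into *blocks* $B_1,\dots,B_m$, and write $B_R=\bigcup_{j\in R}B_j$. A point $x\in[0,1]^n$ is rounded to a set $S\cap U$, where $S$ and $U$ are drawn independently as follows.

The *level* $k(i)$ of $i$ is the largest $k\in[g]$ with $x_i\ge1-1/k$. Independently, each $i$ is *active* with probability $k(i)(1-x_i)$. Each active $i$ receives an independent uniform *tag* in $[k(i)N]$. Let $S$ contain everything except the active elements with tag at most $N$. Thus $S$ contains each $i$ independently with probability $x_i$.

The *cell* $(k,u,j)$ consists of the active elements of $B_j$ with level $k$ and tag $u$. For $u\le N$, the cells with the same $(k,u)$ form a *column*. The $gN$ columns partition $V\setminus S$.

Put $w_s=(2g)^sw$. Draw $s$ uniformly from $\{0,\dots,g-1\}$, then an integer $r$ with $m-r$ uniform in $(gw_s,w_{s+1}]$. Draw an independent uniform permutation $\pi$ of $[m]$, and let $U=B_{\pi([r])}$ be the union of the *retained* blocks. Since $w_g=m/2$,

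$$m/2\le r\le m-w,\qquad\text{and each value of $r$ has probability at most }1/w.\tag{4}$$

**Charges.** Order $U$ as follows. First comes $S\cap U$. Then come the columns, by decreasing level and, within a level, by increasing tag. Within a column, the retained cells follow the order $\pi$. Remaining ties are broken by index.

Split $U$ into two *sides*. Side $A$ consists of $S\cap U$ and the retained level-one cells with odd tags. Side $C$ is the rest. For $i\in U$, put

$$c_i=I(X_i;\ \text{earlier elements on the other side}\mid Y,\ \text{earlier elements on the side of }i),$$

and put $c_i=0$ outside $U$. By the chain rule, $\sum_ic_i=I(A;C\mid Y)$. The *charge* of $i$ is
$$\beta_i(x)=(1+1/k(i))\,\mathbb E\,c_i,$$
where the expectation is over the rounding. When $k(i)<g$, we have $x_i<k(i)/(k(i)+1)$. Hence

$$\beta(x)\cdot x\le(1+1/g)\,\mathbb E\,I(A;C\mid Y),\qquad\|\beta(x)\|_1\le2\lambda.\tag{5}$$

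**Statistics.** Draw $M$ samples of $(X_V,Y)$. For $i\in B_j$, define an experiment $\mathcal E_i$ whose parameters are the pairs $(a,R)$ with $a\in[M]$ and $R\subseteq[m]\setminus\{j\}$. Its law at $(a,R)$ is that of $X_i$ given that $(Y,X_{B_R})$ takes its value in sample $a$.

For $\alpha\in\mathcal A$, put $v_i(\alpha)=-\log\Psi_{\mathcal E_i}(\alpha)\in[0,\infty]$. Compute a nonnegative multiple $\bar v_i(\alpha)$ of $\tau/n$ with
$$0\le\min\{v_i(\alpha),1\}-\bar v_i(\alpha)\le2\tau/n.$$
Let $\mathcal H_{j\alpha}=\{i\in B_j:\bar v_i(\alpha)>\tau\}$.

A *guess* consists of a set $G\subseteq V$ with $|G|\le m|\mathcal A|\tau^{-2}$ and multiples $z_{j\alpha}\in[0,n]$ of $\tau/n$. It defines the polytope $\mathcal P(G,z)$ of all $x\in[0,1]^n$ satisfying:

- $x_i=1$ on $G$, and on every $\mathcal H_{j\alpha}$ with $|\mathcal H_{j\alpha}\cap G|<\tau^{-2}$;
- $\sum_{i\in B_j}x_i\bar v_i(\alpha)=z_{j\alpha}$ for all $j,\alpha$;
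- $\sum_{i\in B_j}x_i\le(1+\delta/2)q/m$ for all $j$.

> **Algorithm 1: Selection by Simulation and Charging**
>
> 1. If $q<q_0$, make every set of size at most $q$ a candidate and go to Step 4.
> 2. Place each modality in an independent uniform block. Draw the $M$ samples and compute $\bar v$. Make $\emptyset$ a candidate.
> 3. For each guess with $\mathcal P(G,z)\neq\emptyset$, and for $t=1,\dots,ng^2$:
>    - let $x^t$ be the projection of $g^{-1}\sum_{s<t}\hat\beta^s$ onto $\mathcal P(G,z)$;
>    - compute an estimate $\hat\beta^t$ of $\beta(x^t)$ with $\ell_1$ error at most $1/g$;
>    - round $x^t$ independently $10g$ times, and make each outcome of size at most $q$ a candidate.
> 4. Estimate each candidate's utility to within $1/g$, and return the best.

### 4.2 Performance Guarantee

Fix the blocks, the samples and a point $x$. Expectations in the next four propositions are over the rounding.

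Discarding blocks can cost nearly $\epsilon$, for example when the label is hidden in a long parity. This cost and the dependence between the two sides share one budget.

**Proposition 4.1.** $\;f(S^*)-\mathbb Ef(S^*\cap U)+\mathbb E\,I(A;C\mid Y)\le\epsilon+3\lambda/g.$

Next we apply Proposition 3.2. The atoms are the inactive part of each block and the two parts into which $S^*$ splits each cell. To keep the summaries symmetric in the tags, we generate the tags in two stages. We first draw provisional tags, which determine the atoms, and fix $L_D$ and $J_D$ for every atom. We then rename the tags by an independent uniform permutation of $[kN]$ for each level $k$ and each block. The law of the rounding is unchanged.

For a retained cell with tag at most $N$, let $D$ be its intersection with $S^*$, and let $W$ consist of all atoms of $U$ that precede the cell. Let $\mathcal J$ be the sum of $J_D(W)$ over these cells.

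**Proposition 4.2.** $\;\mathbb E\,\mathcal J\le\sum_{i\in S^*}\beta_i(x)+O(1/g).$

We now define the *correct guess*. Form $G^*$ by taking $\min\{\tau^{-2},|\mathcal H_{j\alpha}\setminus S^*|\}$ elements of each set $\mathcal H_{j\alpha}\setminus S^*$. Put $z^*_{j\alpha}=\sum_{i\in B_j\cap(S^*\cup G^*)}\bar v_i(\alpha)$. By construction,

$$|\mathcal H_{j\alpha}\cap G^*|<\tau^{-2}\quad\Longrightarrow\quad\mathcal H_{j\alpha}\subseteq S^*\cup G^*.\tag{6}$$

Under this guess, the selected modalities outside $S^*$ can simulate the missed ones in the sampled contexts.

**Proposition 4.3.** *If $x\in\mathcal P(G^*,z^*)$, then $\mathbb E\sigma_j\le2\zeta$ for every $j$, where*
$$\sigma_j=\mathrm{def}\Big(\bigotimes_{i\in B_j\cap(S\setminus S^*)}\mathcal E_i,\ \bigotimes_{i\in B_j\cap(S^*\setminus S)}\mathcal E_i\Big).$$

To transfer this simulation to the true distribution, let $\mathrm{err}_{j,R}$ be the error in Proposition 3.3 for $B=B_j$ and $W=B_R$. With $R_a=\pi([r])\setminus\{\pi(a)\}$, put

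$$\mathcal D=\mathbb E_{r,\pi}\sum_{a=1}^r\Big(6\,\mathrm{TC}(B_{\pi(a)}\mid Y,B_{R_a})+12\,\mathrm{err}_{\pi(a),R_a}\Big).$$

This quantity depends on the blocks and the samples, but not on $x$.

**Proposition 4.4.** *If $x\in\mathcal P(G^*,z^*)$, then*
$$\mathbb Ef(S^*\cap U)-\mathbb Ef(S\cap U)\le\mathbb E\,\mathcal J+gNc_0\,\mathcal D+O\big((\log g)/g\big).$$

**Remark.** Online optimization finds a point $x$ at which the total charge of $S^*$ is at most about $\beta(x)\cdot x$. By (5), the loss in Proposition 4.4 is then at most about $\mathbb E\,I(A;C\mid Y)$. This is exactly the part of the budget that Proposition 4.1 leaves unused.

## 5. Hardness of Modality Selection

The Almost-Exponential Time Hypothesis (Almost-ETH) states that for no constant $a>0$ can 3SAT on $n$ variables be solved in time $O(2^{n^{1-a}})$. Manurangsi (2026, Theorem 1) shows that, under this hypothesis, no polynomial-time algorithm distinguishes the following two cases for an $n$-vertex graph and an integer $k$:

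- the graph has a $k$-clique;
- every $k$ vertices span at most $2^{-\sqrt{\log_2n}}\binom k2$ edges.

That reduction is deterministic, so the hypothesis for bounded-error randomized algorithms gives the conclusion for such algorithms.

**Theorem 5.1.** *Fix $K\ge2$, $\epsilon\in(0,\log K]$ and $c<1$. Under randomized Almost-ETH, no randomized polynomial-time algorithm returns, with probability at least $2/3$ on every instance satisfying Assumption 3.1, a set of at most $q$ modalities with utility at least $\mathrm{OPT}_q-c\epsilon$. This holds even for explicitly described distributions with polynomial-time inference.*

Together, Theorems 4.1 and 5.1 identify $\min\{\epsilon,\log K\}$ as the threshold for additive approximation under this hypothesis.

## 6. Related Work

**Modality Selection.** The closest work is that of He et al. (2024) and its conference version (Cheng et al., 2022). They introduced Assumption 3.1 and proved (1), which is the best published guarantee we know under that assumption. Recent analyses of view and feature selection give greedy guarantees in terms of a submodularity ratio (Liu and Jiang, 2026; Tang, 2026). Their ratios are at most $1-1/e$.

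**Submodular Optimization.** Krause and Guestrin (2005) apply the greedy bound of Nemhauser et al. (1978) under exact conditional independence. They also show that beating $1-1/e$ is NP-hard when the target is unrestricted, so some bound on $K$ is needed for ratio one. Horel and Singer (2016) study general approximately submodular objectives. Chain-rule linear bounds on entropy appear in the difference-of-submodular methods of Narasimhan and Bilmes (2005) and Iyer and Bilmes (2012), and our charges draw on that idea.

**Decompositions of Dependent Distributions.** Proposition 3.1 is a block form of the pinning, or correlation rounding, argument (Montanari, 2008; Raghavendra and Tan, 2012). Related entropy calculations appear in Chen et al. (2025). The summaries in Proposition 3.2 come from the energy-increment method behind regularity lemmas (Frieze and Kannan, 1999; Tao, 2006). Proposition 3.3 uses standard Rademacher bounds, and Proposition 4.4 uses Lindeberg's replacement method. Guessing additive statistics of an optimal set is a known device for independent variables (Li and Yuan, 2013). Our contribution is the super-additive residual dependence and the accounting that gives the exact coefficient of $\epsilon$.

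## 7. Conclusion

For a fixed number of classes, $\epsilon$-approximate conditional independence permits modality selection within $\epsilon+\eta$ of optimal in polynomial time. Under randomized Almost-ETH, the coefficient of $\epsilon$ cannot be reduced. We leave open whether the same guarantee is possible from labelled samples alone, or with an exponent independent of $\eta$.

## Appendix A. Preliminary

Let $h$ be the binary entropy, and put $\omega(\kappa)=\kappa\lambda+h(\kappa)$.

**Proposition A.1.** *For every finite $\Theta$ and $\zeta>0$, some $\mathcal A$ and $c_1$ satisfy (3).*

**Proof** A Hellinger transform is continuous on the relative interior of each face of the simplex, so its values at rational $\alpha$ determine it. By Theorem 2.1, the pairs at distance at least $\zeta$ form a compact set. This set is covered by the open sets $\{\Psi_{\mathcal E}(\alpha)\ne\Psi_{\mathcal E'}(\alpha)\}$ with $\alpha$ rational. Let $\mathcal A$ index a finite subcover. The sum in (3) then has a positive lower bound $1/c_1$ on the compact set, and deficiencies are at most one. ■

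**Proposition A.2.**

*(a) For $\Lambda>1$, $\;\Pr_P[P/Q>\Lambda]\le(\mathrm{KL}(P\|Q)+1)/\log\Lambda$.*

*(b) If $P=(1-\kappa)P_0+\kappa P_1$, every conditional mutual information satisfies $|I_P-(1-\kappa)I_{P_0}-\kappa I_{P_1}|\le h(\kappa)$. Also, for every $Z$,*
$$0\le H_P(Y\mid Z)-(1-\kappa)H_{P_0}(Y\mid Z)\le\omega(\kappa).$$

**Proof** For (a), the negative part of $\log(P/Q)$ has $P$-mean at most one. Apply Markov's inequality to the positive part. For (b), condition on the mixture component, which has entropy $h(\kappa)$. This changes a conditional mutual information by at most $h(\kappa)$, and lowers a conditional entropy by an amount in $[0,h(\kappa)]$. ■

**Proposition A.3.** *Let $p,p'$ be laws of $(\tilde Y,\Gamma,Z)$ with the same $(\tilde Y,\Gamma)$-marginal. Suppose that $p(y\mid\Gamma,Z)\ge1/b$ for all $y$, $p$-almost surely. For every $\gamma>0$,*
$$H_{p'}(\tilde Y\mid\Gamma,Z)-H_p(\tilde Y\mid\Gamma,Z)\le\gamma\,I_p(\tilde Y;Z\mid\Gamma)+(b^2/\gamma+b)\,\mathrm{Hel}^2(p,p').$$

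**Proof** Write $I_p$ and $I_{p'}$ for the two values of $I(\tilde Y;Z\mid\Gamma)$. The left side equals $I_p-I_{p'}$. Put $\varphi=\log\big(p(\tilde Y\mid\Gamma,Z)/p(\tilde Y\mid\Gamma)\big)$, with $\varphi=0$ where $p(\Gamma,Z)=0$. Then $I_p=\mathbb E_p\varphi$, and Gibbs' inequality gives $I_{p'}\ge\mathbb E_{p'}\varphi$.

The logarithm is $b$-Lipschitz on $[1/b,1]$. Thus $|\varphi|\le b$, and Pinsker's inequality gives $\mathbb E_p\varphi^2\le b^2I_p$. Using $p-p'=2\sqrt p(\sqrt p-\sqrt{p'})-(\sqrt p-\sqrt{p'})^2$ and Cauchy–Schwarz,
$$I_p-I_{p'}\le\sum\varphi\,(p-p')\le2b\sqrt{I_p\,\mathrm{Hel}^2}+b\,\mathrm{Hel}^2 .$$
The AM–GM inequality finishes the proof. ■

## Appendix B. Proofs for Main Text

### Proof of Proposition 3.1

Put $h_u=\mathbb EH(T_{u+1}\mid Y,W,T_{\le u})$. By exchangeability, $h_u$ is nonincreasing. Since elements are placed independently,
$$\mathbb E\sum_{i\in T_{u+1}}H(X_i\mid Y,W,T_{\le u})=\frac1m\sum_{i\in T}\mathbb EH(X_i\mid Y,W,T_{\le u}\setminus\{i\})=\mathbb E\sum_{i\in T_u}H(X_i\mid Y,W,T_{\le u}\setminus\{i\}).$$
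The last expression is at most $h_{u-1}$ by the chain rule. So the $u$-th term of the sum is at most $h_{u-1}-h_u$, and the whole sum is at most $h_{w-1}-h_{m-w}$. Finally, by (2),
$$\epsilon\ge\mathbb E\,I(T_{>m-w};T_{\le m-w}\mid Y,W)=\sum_{s=0}^{w-1}(h_s-h_{m-w+s})\ge w(h_{w-1}-h_{m-w}).\qquad■$$

### Proof of Proposition 3.2

*Truncation.* Let $P$ be the joint law of $Y$ and the atoms, and let $Q$ be the product of their marginal laws. By (2) and the chain rule, $\mathrm{KL}(P\|Q)\le2\lambda t$.

Choose $\kappa\in(0,1/2)$ with $2\omega(\kappa)\le\zeta$. By Proposition A.2(a), there is $\Lambda=\Lambda(K,t,\zeta)$ such that the event $\{P/Q\le\Lambda-1\}$ has $P$-probability at least $1-\kappa$. Let $P_0$ be $P$ conditioned on this event. Then $P=(1-\kappa)P_0+\kappa P_1$ for some law $P_1$. Define
$$P'=(1-\kappa)P_0+\kappa Q,\qquad F=P'/Q\in[\kappa,\Lambda].$$
Write $F_{DW}=\mathbb E_Q[F\mid X_D,Y,X_W]$. For a function $L$ of $X_D$, write $F_{LW}=\mathbb E_Q[F\mid L,Y,X_W]$.

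*The summary.* Put $\zeta'=\zeta\kappa^2/(K\Lambda^2)$. We construct $L$ so that, for every $W$ and every event $E$ determined by $X_D$,
$$\mathbb E_Q\big|\mathrm{Cov}_Q(F_{DW},\mathbf 1_E\mid L,Y,X_W)\big|\le\zeta'.\tag{7}$$
Start with a constant $L$. If (7) fails, replace $L$ by $L'=(L,\mathbf 1_E)$. The covariance equals $\mathbb E_Q[(F_{L'W}-F_{LW})\mathbf 1_E\mid L,Y,X_W]$, so $\mathbb E_Q(F_{L'W}-F_{LW})^2>\zeta'^2$.

Refinement decreases no term of $\sum_W\mathbb E_QF_{LW}^2$, and it has increased one term by more than $\zeta'^2$. The sum is at most $2^t\Lambda^2$. The process therefore stops within $2^t\Lambda^2/\zeta'^2$ steps, each of which at most doubles the range of $L$. This defines $\nu$ and $L_D=L$. Set
$$J_D(W)=\mathbb E_{P'}\log\frac{F_{DW}}{F_{LW}}=\mathbb E_{P'}\,\mathrm{KL}\big(P'(X_D\mid L,Y,X_W)\,\big\|\,Q(X_D\mid L)\big).$$

*Properties 1 and 3.* Clearly $J_D\ge0$. For $W'\subseteq W$,
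$$J_D(W)-J_D(W')=I_{P'}(D;W\setminus W'\mid L,Y,W')\le I_{P'}(D;W\setminus W'\mid Y,W'),$$
because $L$ is a function of $X_D$. The equality gives monotonicity. The last mutual information vanishes under $Q$. By Proposition A.2(b), its value under $P'$ therefore exceeds its value under $P$ by at most $2h(\kappa)\le\zeta$.

*Property 4.* We have
$$I_{P'}(D;Y\mid L,\Gamma)\le I_{P'}(D;Y,W\mid L)\le J_D(W).$$
The second inequality holds because $P'(X_D\mid L)$ minimizes the expected divergence among reference laws that depend only on $L$. The left side is a difference of two conditional entropies of $Y$. By Proposition A.2(b), passing from $P'$ to $P$ changes each by at most $\omega(\kappa)$.

*Property 2.* For $s=1,2$ put $\rho_s=F_{DW_s}/F_{LW_s}$. Let $\Omega=(L,Y,X_{W_1},X_{W_2})$ and $Z=\mathbb E_Q[\rho_1\rho_2\mid\Omega]$. Given $\Omega$, the function $\rho_1\rho_2/Z$ is a probability density relative to $Q(X_D\mid L)$. Gibbs' inequality gives
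$$J_D(W_1\cup W_2)\ge J_D(W_1)+J_D(W_2)-\mathbb E_{P'}\log Z.$$
Since $\mathbb E_Q[\rho_s\mid\Omega]=1$, we have $Z-1=\mathrm{Cov}_Q(F_{DW_1},\rho_2\mid\Omega)/F_{LW_1}$.

Under $Q$, the variable $X_{W_2}$ is independent of $(X_D,Y,X_{W_1})$, so we may fix its value. For each of the $K$ values of $Y$, the formula $\rho_2=\int_0^{\Lambda/\kappa}\mathbf 1\{\rho_2>a\}\,da$ then expresses $\rho_2$ through events determined by $X_D$. Applying (7) and $F_{LW_1}\ge\kappa$ gives $\mathbb E_Q|Z-1|\le K\Lambda\zeta'/\kappa^2$. Hence $\mathbb E_{P'}\log Z\le\Lambda\,\mathbb E_Q|Z-1|\le\zeta$. ■

### Proof of Proposition 3.3

Let $P$ be the law of $X_B$, and let $P_\xi$ be its law given $\Xi=\xi$. For $\Lambda>4$, put $Q'_\xi=\min\{Q_\xi,\Lambda P\}$ pointwise. Let $\Delta(\xi)$ be the mass removed.

Where $Q_\xi>4P_\xi$, we have $Q_\xi\le4(\sqrt{Q_\xi}-\sqrt{P_\xi})^2$. Therefore
$$\Delta(\xi)\le\sum(Q_\xi-4P_\xi)_++\sum(4P_\xi-\Lambda P)_+\le4\,\mathrm{Hel}^2(P_\xi,Q_\xi)+4\Pr_{P_\xi}[P_\xi/P>\Lambda/4].$$
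By (2) and Proposition A.2(a),
$$\mathbb E\Delta(\Xi)\le4\,\mathrm{TC}(B\mid\Xi)+\frac{4(2\lambda+1)}{\log(\Lambda/4)}.$$

Write $Q'_\xi\varphi=\sum_xQ'_\xi(x)\varphi(x)$, and define
$$\mathrm{dev}=\sup_{\|\varphi\|_\infty\le1}\Big(\mathbb E_\Xi|Q'_\Xi\varphi|-\frac1M\sum_a|Q'_{\xi_a}\varphi|\Big)\ge0.$$
Let $s_a$ be independent uniform signs. Symmetrization and contraction (Shalev-Shwartz and Ben-David, 2014, Lemmas 26.2 and 26.9), followed by Cauchy–Schwarz, give
$$\mathbb E\,\mathrm{dev}\le\frac2M\sum_x\mathbb E\Big|\sum_as_aQ'_{\xi_a}(x)\Big|\le\frac2M\sum_x\sqrt M\,\Lambda P(x)=\frac{2\Lambda}{\sqrt M}.$$

Given $\mathsf T,\mathsf T'$, put $\varphi_l(x)=\mathsf T(l\mid x)-\mathsf T'(l\mid x)$. Then $\mathrm{TV}(\mathsf TQ_\xi,\mathsf T'Q_\xi)=\frac12\sum_l|Q_\xi\varphi_l|$. Since $\sum_l|\varphi_l|\le2$, replacing $Q_\xi$ by $Q'_\xi$ changes this expression by at most $\Delta(\xi)$. The claimed inequality thus holds with
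$$\mathrm{err}=\mathbb E\Delta(\Xi)+\frac1M\sum_a\Delta(\xi_a)+\frac\nu2\,\mathrm{dev}.$$
Taking first $\Lambda$ and then $M$ large gives the bound on $\mathbb E\,\mathrm{err}$. ■

### Proof of Proposition 4.1

Let $\phi(e)$ be the expected utility lost when $e$ uniformly chosen blocks are deleted from $S^*$. This function is nondecreasing with values in $[0,\lambda]$. Hence
$$f(S^*)-\mathbb Ef(S^*\cap U)=\mathbb E\phi(m-r)\le\mathbb E\phi(w_{s+1})\le\mathbb E\phi(w_s)+\lambda/g.\tag{8}$$

The last $gw_s$ blocks in the order $\pi$ are not retained. Divide them into $g$ consecutive groups of $w_s$ blocks, and let $E_1,\dots,E_g$ be the intersections of these groups with $S^*$. Put $A_t=A\cup\big(S^*\setminus(U\cup E_{\le t})\big)$. Since $S^*\setminus E_{\le t}\subseteq A_t\cup C$,
$$f(S^*)-f(S^*\setminus E_t)\le I(E_t;Y,C,A_t\mid E_{<t})=I(E_t;Y,C\mid E_{<t})+I(E_t;A_t\mid Y,C,E_{<t}).$$
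By the chain rule and Assumption 3.1,
$$I(A;C\mid Y)+I(E_t;A_t\mid Y,C,E_{<t})\le I(A_t;C\cup E_{\le t}\mid Y)\le\epsilon.$$
Also, $\sum_tI(E_t;Y,C\mid E_{<t})\le2\lambda$ by (2). Average over $t$ and take expectations to get
$$\mathbb E\phi(w_s)+\mathbb E\,I(A;C\mid Y)\le\epsilon+2\lambda/g.$$
Combining this with (8) proves the claim. ■

### Proof of Proposition 4.2

*Step 1: symmetry.* Condition on $r$, $\pi$ and the atoms, so that only the renaming of tags is random. Fix a level $k$ and a retained block $j$. For $u\in[N]$, let $F_u$ be the cell $(k,u,j)$ and let $D_u=F_u\cap S^*$. Let $W_u$ consist of the atoms preceding $F_u$, and let $W'_u$ consist of those on the same side as $F_u$. Put
$$b_u=\mathbb EJ_{D_u}(W_u),\qquad b'_u=\mathbb EJ_{D_u}(W'_u),\qquad b=\sum_ub_u,\qquad b'=\sum_ub'_u.$$

Consider any collection $W$ of inactive parts and whole cells other than $F_u$, with the cells specified by their tags. Its *profile* records which inactive parts it contains, and how many cells it contains for each level and block. By symmetry, $\mathbb EJ_{D_u}(W)$ depends only on the profile, and not on $u$.

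By Property 1, this expectation is monotone in the profile. In particular, $b_u$ is nondecreasing in $u$. If $l+1$ profiles sum to at most the profile of $W$, they can be realized by disjoint subcollections of $W$. By Properties 1 and 2, their expectations then sum to at most $\mathbb EJ_{D_u}(W)+l\zeta$.

*Step 2: the same side accounts for at most about a $1/(k+1)$ share.* We claim that
$$b'\le\Big(\frac1{k+1}+\frac4N\Big)b+N\zeta.\tag{9}$$
We count cells within each retained block. Let $\chi=1$ if that block precedes $j$ in $\pi$, and let $\chi=0$ otherwise.

First suppose $k\ge2$. Then $W'_u$ contains $N$ cells at each level above $k$, contains $u-1+\chi$ cells at level $k$, and contains nothing else. The collection $W_u$ contains all $k'N\ge(k+1)N$ cells at each level $k'>k$, and $(k-1)N+u-1+\chi$ cells at level $k$.

Thus $k$ copies of the profile of $W'_u$ and one copy of that of $W'_{N-u}$ fit inside the profile of $W_u$, where the last copy is omitted if $u=N$. Indeed, after one copy of $W'_u$ is placed, the others need at most $(k-1)u+N-u\le(k-1)N$ cells at level $k$. With $b'_0=0$, we obtain
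$$kb'_u+b'_{N-u}\le b_u+k\zeta.$$
Summing gives $(k+1)b'-b'_N\le b+kN\zeta$. Monotonicity gives $b'_N\le b_1\le b/N$, and (9) follows.

Now suppose $k=1$. Outside the level-one cells, $W'_{2v-1}$ and $W'_{2v}$ are disjoint parts of $W_{2v}$. Each has $v-1+\chi$ cells at level one, while $W_{2v}$ has $2v-1+\chi$. Hence, for $2v<N$,
$$b'_{2v-1}+b'_{2v}\le b_{2v}+\zeta\le\tfrac12(b_{2v}+b_{2v+1})+\zeta.$$
Each of $b'_{N-1}$ and $b'_N$ is at most $b_u$ for every $u>N/2$, and so is at most $2b/N$. Summing proves (9) in this case too.

Since $b_u$ is nondecreasing, the first $2g^2=N/g$ terms contribute at most $b/g$ to $b$. Using (9) and $4/N\le1/(2g)$,
$$\sum_{u>2g^2}(b_u-b'_u)\ge\frac k{k+1}\Big(1-\frac3g\Big)b-N\zeta.\tag{10}$$

*Step 3: passing to charges.* For $i\in F_u$, let $F_{<i}$ be the earlier elements of this cell. Then
$$c_i=H(X_i\mid Y,W'_u,F_{<i})-H(X_i\mid Y,W_u,F_{<i}).$$
The chain rule gives
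$$H(D_u\mid Y,W_u)\ge\sum_{i\in D_u}H(X_i\mid Y,W_u,F_{<i}),$$
$$H(D_u\mid Y,W'_u)\le\sum_{i\in D_u}H(X_i\mid Y,W'_u)\le\sum_{i\in D_u}H(X_i\mid Y,W'_u,F_{<i})+\mathrm{TC}(F_u\mid Y,W'_u).$$
Subtracting and applying Property 3,
$$b_u-b'_u\le\mathbb E\Big[\sum_{i\in D_u}c_i+\mathrm{TC}(F_u\mid Y,W'_u)\Big]+\zeta.\tag{11}$$

*Step 4: the total correlations.* Sum the total correlations in (11) over the retained cells of one column. By the chain rule, the sum is at most the total correlation of the column's part in $U$, given $Y$ and everything on its side that precedes the column.

Now condition only on $U$, the active set, and the tags at levels other than $k$. The level-$k$ tags are independent and uniform. For $k\ge2$, column $u$ is conditioned on a fixed set and on $u-1$ other level-$k$ columns. For $k=1$, each of columns $2v-1$ and $2v$ is conditioned on $v-1$ other level-one columns and on a fixed set that depends only on the parity.

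Apply Proposition 3.1 with $kN$ parts and with $g^2$ in place of $w$, once for each parity when $k=1$. At each level, the expected total correlations for $u>2g^2$ sum to at most $2\lambda/g^2$.

Finally, combine (10) and (11), multiply by $1+1/k\le2$, and sum over levels and retained blocks. Since $c_i\ge0$,
$$(1-3/g)\,\mathbb E\,\mathcal J\le\sum_{i\in S^*}\beta_i(x)+\frac{4\lambda}g+4gmN\zeta.$$
The result follows from $gmN\zeta\le1/g$ and $\|\beta(x)\|_1\le2\lambda$. ■

### Proof of Proposition 4.3

All sets in this proof are intersected with $B_j$. Note that $G^*\subseteq S\setminus S^*$. Let $\mathcal E$ be the product experiment over $S\setminus S^*$, and let $\mathcal E'$ be the product over $G^*\cup(S^*\setminus S)$. Discarding the coordinates in $G^*$ shows that $\sigma_j\le\mathrm{def}(\mathcal E,\mathcal E')$. By (3) and the choice of $\tau$, it suffices to prove
$$\mathbb E|\Psi_{\mathcal E}(\alpha)-\Psi_{\mathcal E'}(\alpha)|\le6\sqrt\tau\qquad\text{for each }\alpha\in\mathcal A.$$

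If $|\mathcal H_{j\alpha}\cap G^*|\ge\tau^{-2}$, both transforms are at most $e^{-1/\tau}\le\tau$, and we are done.

Otherwise $\mathcal H_{j\alpha}$ lies in $S$ by the constraints, and in $S^*\cup G^*$ by (6). Consider
$$Z=\sum_{i\in S\setminus(S^*\cup G^*)}\bar v_i(\alpha),\qquad Z'=\sum_{i\in S^*\setminus S}\bar v_i(\alpha).$$
Each is a sum of independent variables in $[0,\tau]$. The equality constraint of $\mathcal P(G^*,z^*)$ says that they have the same mean $\mu$. Every element in either sum has $|v_i(\alpha)-\bar v_i(\alpha)|\le2\tau/n$. The common factor from $G^*$ is at most one, so
$$|\Psi_{\mathcal E}(\alpha)-\Psi_{\mathcal E'}(\alpha)|\le|e^{-Z}-e^{-Z'}|+4\tau.$$

For $z\in[0,\tau]$ we have $e^{-2z}\le1-2(1-\tau)z$. Hence $\mathbb Ee^{-2Z}\le e^{-2(1-\tau)\mu}$. Jensen's inequality gives $\mathbb Ee^{-Z}\ge e^{-\mu}$. Therefore
$$\mathbb E(e^{-Z}-e^{-\mu})^2\le e^{-2(1-\tau)\mu}-e^{-2\mu}\le2\tau\mu e^{-\mu}\le\tau.$$
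The same holds for $Z'$. The expected difference is thus at most $2\sqrt\tau+4\tau\le6\sqrt\tau$. ■

### Proof of Proposition 4.4

Let $\tilde Y$ equal $Y$ with probability $1-1/g$, and an independent uniform class otherwise. All its posterior probabilities below are at least $1/(Kg)$. By Fano's inequality, replacing $Y$ by $\tilde Y$ changes a conditional entropy by at most $\omega(1/g)=O((\log g)/g)$.

*Step 1: the replacement process.* Condition on the atoms and the final tags, and hence on $S$. Choose kernels $\mathsf T_j$ attaining the deficiencies $\sigma_j$. Neither these kernels nor the summaries depend on $(r,\pi)$.

The columns divide $B_j\cap(S^*\setminus S)$ into $gN$ atoms. Let $\mathbf L_j$ be the vector of their summaries, which has at most $\nu^{gN}$ values. Let $\mathbf L'_j$ be the same function applied to the output of $\mathsf T_j$ on $X_{B_j\cap(S\setminus S^*)}$. Different blocks use independent randomness.

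Start with the data $X_{S^*\cap U}$. Visit the cells of $U\setminus S$ in reverse order. At each cell, replace $X_D$, where $D$ is its part in $S^*$, by the corresponding coordinate $L'_D$ of $\mathbf L'_j$. The final data are a garbling of $X_{S\cap U}$. It therefore suffices to bound the total increase in the conditional entropy of $\tilde Y$.

Consider one step, in block $j=\pi(a)$. Let $\Gamma$ be the current data of the other retained blocks. Let $Z^\circ$ be the current data of block $j$ apart from $X_D$. Put
$$Z^{\rm old}=(X_D,Z^\circ),\qquad Z^{\rm mid}=(L_D,Z^\circ),\qquad Z^{\rm new}=(L'_D,Z^\circ).$$
Let $W$ consist of the atoms preceding the cell. Since $W$ contains $S\cap U$, the pair $(\Gamma,Z^\circ)$ is a garbling of $X_W$. Data processing and Property 4 give
$$H(\tilde Y\mid\Gamma,Z^{\rm mid})-H(\tilde Y\mid\Gamma,Z^{\rm old})\le J_D(W)+\zeta.\tag{12}$$
Over all steps, these bounds sum to at most $\mathcal J+1/g$.

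Let $\varrho$ be the squared Hellinger distance between the laws of $(\tilde Y,\Gamma,Z^{\rm mid})$ and $(\tilde Y,\Gamma,Z^{\rm new})$. Since $Z^{\rm mid}$ is a function of $Z^{\rm old}$, Proposition A.3 gives
$$H(\tilde Y\mid\Gamma,Z^{\rm new})-H(\tilde Y\mid\Gamma,Z^{\rm mid})\le\gamma\,I(\tilde Y;Z^{\rm old}\mid\Gamma)+c_0\varrho.\tag{13}$$

*Step 2: the information terms in (13).* Fix a column. Every block has an old form and a new form for this column, and neither depends on $(r,\pi)$. For $a+b\le m$, let $\Phi(a,b)\in[0,\lambda]$ be the expected information about $\tilde Y$ in $a$ random blocks in old form together with $b$ other random blocks in new form. It is nondecreasing in $a$.

Given $r$, the information term at position $a$ has mean $\Phi(a,r-a)-\Phi(a-1,r-a)$. By (4), the expected sum over the column is at most
$$\frac1w\sum_{b=0}^{m-1}\sum_{a=1}^{m-b}\big(\Phi(a,b)-\Phi(a-1,b)\big)\le\frac{m\lambda}w=\frac\lambda\delta.$$
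All columns together thus contribute at most $gN\gamma\lambda/\delta=\lambda/g$.

*Step 3: the Hellinger terms in (13).* Put $\Xi=(Y,X_{B_{R_a}})$. Given $\Xi$, the pair $(\tilde Y,\Gamma)$ is independent of $(Z^{\rm mid},Z^{\rm new})$. So $\varrho$ is at most the expected squared Hellinger distance between the laws of $Z^{\rm mid}$ and $Z^{\rm new}$ given $\Xi$.

Let $P_\xi$ be the law of $X_{B_j}$ given $\Xi=\xi$, and let $Q_\xi$ be the product of its marginals. Suppose for the moment that $X_{B_j}$ has law $Q_\xi$. Let $\theta(\xi)$ be the resulting total variation distance between the laws of $\mathbf L_j$ and $\mathbf L'_j$.

Write $L_>$ and $L'_>$ for the true and simulated summaries of the atoms already replaced in block $j$. Under $Q_\xi$, the variable $L_D$ is independent of $L_>$ and of $L'_>$. Hence both $(L_D,L'_>)$ and $(L'_D,L'_>)$ are within $\theta(\xi)$ of $(L_D,L_>)$ in total variation. The unreplaced coordinates of $Z^\circ$ are independent of all these variables. So $Z^{\rm mid}$ and $Z^{\rm new}$ have total variation distance at most $2\theta(\xi)$, and squared Hellinger distance at most $4\theta(\xi)$.

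We return to $P_\xi$ by the triangle inequality for the Hellinger distance, and then apply Proposition 3.3. Since $\theta\le\sigma_j$ at every reference sample,
$$\varrho\le3\,\mathbb E\big[2\,\mathrm{Hel}^2(P_\Xi,Q_\Xi)+4\theta(\Xi)\big]\le6\,\mathrm{TC}(B_j\mid\Xi)+12\,\mathrm{err}_{j,R_a}+12\sigma_j.$$
By Proposition 4.3, the expected total of the terms $c_0\varrho$ is at most
$$gNc_0(\mathcal D+24m\zeta)=gNc_0\mathcal D+24/g.$$
Adding the contributions of the three steps proves the proposition. ■

### Proof of Theorem 4.1

*Running time.* There are $n^{O_{K,\eta}(1)}$ guesses, and $n^{O_{K,\eta}(1)}$ sets of size below $q_0$. Each $\mathbb Ec_i$ is the expectation, over a rounding and a sample, of a difference of entropies of two oracle answers. That difference lies in $[-\log d,\log d]$. By Hoeffding's inequality, polynomially many trials make all estimates of charges and utilities accurate with probability at least $0.95$. We store the estimates on a common inverse-polynomial grid, so each projection is a convex quadratic program of polynomial size.

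If $q<q_0$, the guarantee is immediate. Assume from now on that $q\ge q_0$.

*The blocks and samples.* By (4), we have $w\le r-1\le m-w$. Propositions 3.1 and 3.3 therefore give, in expectation over the blocks and samples,
$$\mathbb E\,\mathcal D\le102\cdot\frac mw\cdot\frac\lambda w+12m\zeta.$$
Thus $gNc_0\,\mathbb E\mathcal D\le(102\lambda+12)/g$. By Markov's inequality, $gNc_0\mathcal D=O(1/g)$ with probability at least $0.9$.

For large $q_0$, Chebyshev's inequality shows that, with probability at least $0.95$,
$$|S^*\cap B_j|+m|\mathcal A|\tau^{-2}\le(1+\delta/2)q/m\qquad\text{for all }j.$$
Together with (6), this places $\mathbf 1_{S^*\cup G^*}$ in $\mathcal P(G^*,z^*)$. Suppose that both events occur and that all estimates are accurate.

*A good iterate.* Apply Theorem 2.2 to the run for the correct guess, with $T=ng^2$ and $\|\hat\beta^t\|_2\le2\lambda+1$. The average regret is $O(1/g)$. Hence, by (5), some iterate $x$ satisfies
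$$\sum_{i\in S^*}\beta_i(x)\le\beta(x)\cdot\mathbf 1_{S^*\cup G^*}\le\beta(x)\cdot x+O(1/g)\le\mathbb E\,I(A;C\mid Y)+O(1/g).$$
For this $x$, Propositions 4.1, 4.2 and 4.4 yield
$$f(S^*)-\mathbb Ef(S\cap U)\le\epsilon-\mathbb E\,I(A;C\mid Y)+\sum_{i\in S^*}\beta_i(x)+O\Big(\frac{\log g}g\Big)\le\epsilon+O\Big(\frac{\log g}g\Big).$$

*Feasibility.* For large $q_0$, Chebyshev's inequality gives $|S\cap B_j|\le(1+\delta)q/m$ for all $j$, with probability at least $1-1/g$. Since $r\le(1-\delta)m$, this implies $|S\cap U|\le q$.

Let $Z=f(S\cap U)$ when $|S\cap U|\le q$, and let $Z=f(\emptyset)=0$ otherwise. Then $\mathbb EZ\ge\mathbb Ef(S\cap U)-\lambda/g$. As $Z\in[0,\lambda]$, we have $\Pr[Z\ge\mathbb EZ-\lambda/g]\ge1/g$. One of the $10g$ roundings therefore reaches this value, except with probability $e^{-10}$.

Step 4 loses at most $2/g$. The total failure probability is below $1/3$, and the total loss is $\epsilon+O((\log g)/g)$. Choose $g$ so that the last term is at most $\eta$. ■

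### Proof of Corollary 4.1

The case $p\ge q$ follows from monotonicity. For $T\subseteq S^*$, the chain rule and Assumption 3.1 give
$$H(T)\ge\sum_{i\in T}H(X_i\mid S^*_{<i}),\qquad H(T\mid Y)-\epsilon\le H(T\mid Y,S^*\setminus T)\le\sum_{i\in T}H(X_i\mid Y,S^*_{<i}).$$
Hence $f(T)\ge\sum_{i\in T}I(X_i;Y\mid S^*_{<i})-\epsilon$. Over all of $S^*$, these $q$ terms sum to $\mathrm{OPT}_q$. Taking the $p$ largest gives $\mathrm{OPT}_p\ge(p/q)\mathrm{OPT}_q-\epsilon$. Now apply Theorem 4.1. ■

### Proof of Theorem 5.1

Choose a rational $\theta\in(0,1]$ and an integer $g\ge4$ with $\theta\lambda\le\epsilon$ and $\theta\lambda(1-3/g)>c\epsilon$. By the result quoted in Section 5, it is hard to distinguish graphs with a $k$-clique from graphs in which every $k$ vertices span fewer than $s/(2g^4)$ edges, where $s=\binom k2$. We may assume that $k\ge2$ and that the edge set $E$ has at least $s$ elements.

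*Construction.* Take a prime $\ell$ of polynomial size that exceeds both $gk$ and the number of vertices. Identify the vertices with distinct residues modulo $\ell$. For uniform residues $a,b$, let
$$Z=\{v:(av+b\bmod\ell)<\lceil\ell/(gk)\rceil\}.$$
The events $v\in Z$ are pairwise independent, with a common probability in $[1/(gk),2/(gk)]$.

Let $Y$ and the modalities $X_e$, $e\in E$, be independent and uniform in $\mathbb Z_K$. Add one more modality $X_0$. With probability $1-\theta$ it is blank, and otherwise
$$X_0=\Big(a,\ b,\ Y+\sum_{e:\,e\cap Z\neq\emptyset}X_e\Big).$$
The blanking decision and $(a,b)$ are independent of each other and of $(Y,X_E)$. Set $q=|E|-s+1$.

Every marginal probability is a sum over polynomially many cases, each involving at most one linear equation with coefficients $\pm1$. Inference therefore takes polynomial time. Given $Y$, the edge modalities are independent, so all disjoint $S,T$ satisfy
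$$I(S;T\mid Y)\le\mathrm{TC}(V\mid Y)=I(X_0;X_E\mid Y)\le\theta\lambda\le\epsilon.$$

*Utilities.* A set without $X_0$ has utility zero. A feasible set $S$ with $X_0$ omits at least $s$ edges. Let $T$ be the set of their endpoints. When $X_0$ is not blank, $S$ reveals $Y$ if $Z\cap T=\emptyset$. Otherwise the sum contains an unobserved uniform term, and $S$ reveals nothing. Thus
$$f(S)=\theta\lambda\Pr[Z\cap T=\emptyset].$$

If the graph has a $k$-clique, omit exactly its edges. A union bound gives $\mathrm{OPT}_q\ge\theta\lambda(1-2/g)$.

In the other case, we claim that $|T|>g^2k$. We have $|T|\ge k$, because $T$ spans at least $s$ edges. If $|T|\le g^2k$, a random $k$-subset of $T$ would span on average at least
$$\frac{s\,k(k-1)}{|T|(|T|-1)}\ge\frac s{2g^4}$$
edges, which is impossible. Chebyshev's inequality now gives $\Pr[Z\cap T=\emptyset]\le gk/|T|\le1/g$. So $\mathrm{OPT}_q\le\theta\lambda/g$.

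By the choice of $\theta$ and $g$, a feasible set within $c\epsilon$ of optimal has utility above $\theta\lambda/g$ exactly in the clique case. We can test this by enumerating $(a,b)$. An algorithm as in the statement would therefore distinguish the two cases. ■
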